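\documentclass[conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\id}{\mathbb{I}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{An Elementary Proof for Fully Quantum Source Compression with a Quantum Helper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Hsieh--Watanabe rate region for compressing a finite-dimensional memoryless quantum source with a quantum helper [\textit{arXiv:1504.05227, 2015}]. In this problem the helper's entanglement and the sender's classical communication are free, the error is measured together with all purifying systems, and the region is understood to be closed. Neither the state merging theorem nor the quantum reverse Shannon theorem is invoked. Both encoders come from one lemma on erasing correlations, proved by computing the variance of an independent sum. The converse for the sender comes from a tail bound on one observable, and it places no limit on the size of the shared entanglement.
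\end{abstract}

\section{Introduction}

Source coding with a helper asks how much a rate-limited description of one source reduces the cost of transmitting another. Wyner \cite{Wyner} and Ahlswede and K\"orner \cite{AK} solved the classical problem. Hsieh and Watanabe \cite{HW15,HW16} solved a fully quantum, entanglement-assisted version. Their direct part composes the quantum reverse Shannon theorem \cite{QRST} with state merging \cite{HOW}, and their converse appeals to the converse for state merging. Datta, Hirche and Winter \cite{DHW} follow the same plan for the variant in which the sender transmits qubits.

Most of the work in these proofs lies in the theorems they cite. Both protocols can be derived from the decoupling theorem of \cite{ADHW}, which requires averaging over $U\otimes U$ for a Haar-random unitary $U$. Newer routes use the convex-split lemma \cite{ADJ,AJ,Gour} or relative-entropy decoupling \cite{BCY}, and reach the von Neumann entropy through smooth or R\'enyi entropies. The converse in \cite{HOW} combines entanglement monotonicity with Fannes' inequality. Its error term grows with dimensions that are unrestricted in the helper problem. Dimension-free converses are known in terms of smooth entropies \cite{DBWR,ABJT} (see also \cite{BCRT}), but they must still be converted to von Neumann entropies, for a state that is not a tensor power.

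In this paper we prove the theorem of \cite{HW15} without these tools. We assume finite dimensions, use the state-merging error criterion, which includes the purifying systems, and take the closure of the region; Section~\ref{sec:main} explains these conventions. The direct part uses a mixture of random Weyl operators that erases the correlations of one system. The sender applies such a mixture coherently and teleports its index. The helper sends the index of such a mixture by superdense coding, and the decoder undoes the corresponding operator. For the converse, we write the conditional entropy as the mean of $\log g$ for a scalar random variable $g$, and show that a good code makes large values of $g$ unlikely.

Several ingredients are borrowed. The erasure lemma is due to Groisman, Popescu and Winter \cite[Prop.~II.2]{GPW}. We replace their operator Chernoff bound by a variance estimate, and pass from the Hilbert--Schmidt norm to the trace norm as in \cite{HOW,ADHW}. The link between mixtures of unitaries and decoupling, through teleportation and superdense coding, appears in \cite{MBDRC,AJ}, and Anshu and Jain \cite{AJ} show that a unitary 1-design suffices. Our helper uses Uhlmann's theorem as in \cite{ADJ}. The variable $g$ is a Nussbaum--Szko{\l}a likelihood ratio \cite{NS}, thresholding it is the information-spectrum method \cite{VH}, and the final single-letterisation is that of \cite{HW15}. Our contribution is the direct construction of both encoders from erasure, and the proof of Lemma~\ref{lem:conv}.

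\textit{Notations.} All systems are finite-dimensional, $|X|$ is the dimension of $X$, and logarithms are binary. We write $\phi=\proj{\phi}$ and mark reduced states by subscripts. The symbols $\tau$ and $\Phi$ stand for maximally mixed and maximally entangled states, and $H$ and $I$ for von Neumann entropy and mutual information. For operators depending on the block length $n$, the relation $\alpha\approx\beta$ means $\|\alpha-\beta\|_1\to0$ as $n\to\infty$. It is transitive and is preserved by channels.

\section{Relevant quantum protocols}

Apart from the standard entropy inequalities, we take only the following textbook facts for granted \cite{Wilde}.

\emph{Weyl operators.} The $d^2$ shift-and-phase unitaries $W$ on a $d$-dimensional system $Y$ satisfy
\begin{equation}\label{eq:twirl}
\frac1{d^2}\sum_W W\sigma_{XY}W^\dagger=\sigma_X\otimes\tau_Y .
\end{equation}
Applied to half of $\ket\Phi$, they give the Bell basis, an orthonormal basis of maximally entangled states. Teleportation transfers $Y$ exactly, using a classical message and a maximally entangled state of Schmidt rank $d$.

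\emph{Uhlmann's theorem.} If pure states $\alpha_{XY}$ and $\beta_{XZ}$ satisfy $\alpha_X\approx\beta_X$, then $V\alpha V^\dagger\approx\beta$ for some isometries $V:Y\to Z$. If $Z$ is too small, we first add to it an ancilla in a pure state, which we leave out of the notation.

\emph{Typical projectors.} For $\delta>0$, let $\Pi_X$ be the spectral projector of $\phi_X^{\otimes n}$ for the eigenvalues between $2^{-n(H(X)+\delta)}$ and $2^{-n(H(X)-\delta)}$. The law of large numbers gives $\tr\Pi_X\phi_X^{\otimes n}\to1$. Hence, for large $n$, the rank of $\Pi_X$ lies between $2^{n(H(X)-\delta)-1}$ and $2^{n(H(X)+\delta)}$. We denote its range by $\tilde X$.

The one coding result that we need is the erasure of correlations \cite{GPW}.

\begin{lemma}[Erasure]\label{lem:erase}
Let $\phi_{XYZ}$ be pure, let $\delta>0$, and let $N=N(n)\ge 2^{n(I(X;Y)_\phi+4\delta)}$ be integers. There are unitaries $U_1,\dots,U_N$ on $Y^n$ such that
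\begin{equation}\label{eq:erase}
\frac1N\sum_{j=1}^N U_j\,\phi_{XY}^{\otimes n}\,U_j^\dagger\approx\phi_X^{\otimes n}\otimes\tau_{\tilde Y}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $\ket v=(\Pi_X\otimes\Pi_Y\otimes\Pi_Z)\ket\phi^{\otimes n}$ and $\sigma=\tr_{Z^n}\proj v$. The three projectors commute, so the union bound gives $\proj v\approx\phi^{\otimes n}$, and thus $\sigma\approx\phi_{XY}^{\otimes n}$. The nonzero eigenvalues of $\sigma$ are those of $\tr_{X^nY^n}\proj v\le\Pi_Z\phi_Z^{\otimes n}\Pi_Z$. Since $H(Z)=H(XY)$ and $\tr\sigma\le1$,
\[
\|\sigma\|_2^2\le2^{-n(H(XY)-\delta)}.
\]
Draw the $U_j$ independently and uniformly from the Weyl operators on $\tilde Y$, extended by the identity on its orthogonal complement. By (\ref{eq:twirl}),
\[
\Delta=\frac1N\sum_jU_j\sigma U_j^\dagger-\sigma_{X^n}\otimes\tau_{\tilde Y}
\]
is an average of $N$ independent terms of mean zero, each of variance at most $\|\sigma\|_2^2$ in the Hilbert--Schmidt norm. It is supported on $\tilde X\otimes\tilde Y$, so
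\[
\Ex\|\Delta\|_1^2\le|\tilde X||\tilde Y|\,\Ex\|\Delta\|_2^2
\le\frac{|\tilde X||\tilde Y|\,\|\sigma\|_2^2}{N}\le2^{-n\delta}.
\]
Fix unitaries for which $\|\Delta\|_1^2\le2^{-n\delta}$, and replace $\sigma$ by $\phi_{XY}^{\otimes n}$ in both terms of $\Delta$.
\end{IEEEproof}

\section{Main Result}\label{sec:main}

Let $\psi_{ABR}$ purify the source $\rho_{AB}$. The sender Alice holds $A^n$, the helper Bob holds $B^n$, and no one has access to $R^n$. The decoder Charlie shares $\Phi_{T_AT_A'}$ with Alice and $\Phi_{T_BT_B'}$ with Bob. He holds the primed halves, and both states may have any finite size. An $(n,\epsilon)$ code has three parts.
\begin{itemize}
\item Bob applies a channel $\cE_B:T_BB^n\to L$ and sends the quantum system $L$. Let $E'$ be the environment of an isometric extension of $\cE_B$, and put
\[
D=LT_B',\qquad F=R^nE'.
\]
The extension maps $\ket\psi^{\otimes n}\ket{\Phi_{T_BT_B'}}$ to a pure state $\ket{\theta_{A^nDF}}$.
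\item Alice applies an instrument $\cE_A:T_AA^n\to KM$. She keeps $K$ and sends the classical message $M$.
\item Charlie applies a channel $\cD:MT_A'D\to K'A^nD$, whose outputs $A^n$ and $D$ are his reproductions of these systems.
\end{itemize}
The final state $\omega$ is required to obey
\begin{equation}\label{eq:err}
\|\omega_{KK'A^nDF}-\Phi_{KK'}\otimes\theta_{A^nDF}\|_1\le\epsilon .
\end{equation}
We call $(R_1,R_2)$ \emph{achievable} if, whenever $\epsilon,\delta>0$ and $n$ is large enough, some $(n,\epsilon)$ code has
\[
\log\frac{|T_A|}{|K|}\le n(R_1+\delta),\qquad\log|L|\le n(R_2+\delta).
\]
The achievable pairs form a closed set by definition, which is why a closure appears in the theorem.

The criterion displayed in \cite{HW15} does not show $F$. The state merging converse used there presupposes it, and \cite[Eq.~(14)]{DHW} includes it explicitly. It cannot be omitted. If $\rho_{AB}$ is an ebit and $E'$ is ignored, Charlie attains $(0,0)$ by preparing $\tau_{A^n}$ himself, whereas the region below has $R_1+2R_2\ge H(A)=1$. Any code satisfying (\ref{eq:err}) also satisfies the criterion without $F$.

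\begin{theorem}[Hsieh and Watanabe \cite{HW15}]\label{thm:main}
For a finite-dimensional source and the criterion (\ref{eq:err}), the set of achievable pairs is the closure of the set of $(R_1,R_2)$ with
\begin{align}
R_1&\ge H(A|C)_\phi,\\
R_2&\ge\tfrac12I(RA;C)_\phi
\end{align}
for some channel $\cE:B\to C$. Here $\ket{\phi_{ACER}}$ is obtained by applying an isometric extension $B\to CE$ of $\cE$ to $\ket{\psi_{ABR}}$.
\end{theorem}

\subsection{Direct part}

Fix $\cE$ and $\delta>0$. Entropies in this subsection refer to $\phi$. We regard the typical subspaces $\tilde A$ and $\tilde C$ as embedded in $A^n$ and $C^n$. When an output has to lie in such a subspace, its owner finishes with a channel into the subspace that acts as the identity on it. This fixes the target state, so it does not increase the error.

\emph{Bob's coding.} Let $\ell=\lceil2^{n(I(RA;C)/2+2\delta)}\rceil$. Lemma~\ref{lem:erase}, with $(X,Y,Z)=(RA,C,E)$, provides $\ell^2$ unitaries $U_j$ on $C^n$. Let $L$ and $S$ have dimension $\ell$, let $\{\ket{\Phi_j}\}$ be the Bell basis of $LS$, and define
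\begin{equation}\label{eq:eta}
\ket\eta=\frac1\ell\sum_{j=1}^{\ell^2}\ket j_{J_B}\otimes\ket{\Phi_j}_{LS}\otimes U_j\ket\phi^{\otimes n}.
\end{equation}
Every $\Phi_j$ has marginal $\tau_S$, and $\phi_{RA}=\psi_{RA}$. Therefore (\ref{eq:erase}) gives
\[
\eta_{R^nA^nC^nS}\approx\psi_{RA}^{\otimes n}\otimes\tau_{\tilde C}\otimes\tau_S .
\]
Take $T_B'=\tilde CS$. The right-hand side is then the marginal of the initial state $\psi^{\otimes n}\otimes\Phi_{T_BT_B'}$ on everything that Bob does not hold. By Uhlmann's theorem, he has an isometry $T_BB^n\to LE'$, with $E'=J_BE^n$, for which
\begin{equation}\label{eq:close}
\theta\approx\eta .
\end{equation}
This is his encoder, and $\log|L|\le n(\frac12I(RA;C)+2\delta)+1$.

\emph{Alice's coding.} Suppose for now that the state is exactly $\phi^{\otimes n}$ and that Charlie holds $C^n$. Let $N=\lceil2^{n(I(RE;A)+4\delta)}\rceil$. Lemma~\ref{lem:erase}, with $(X,Y,Z)=(RE,A,C)$, provides $N$ unitaries $V_k$ on $A^n$. Alice applies the isometry
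\[
\frac1{\sqrt N}\sum_{k=1}^N\ket k_{J_A}\otimes V_k
\]
and teleports $J_A$ to Charlie, so that $|T_A|=N$. The resulting state is pure, and Charlie holds $J_AC^n$. By (\ref{eq:erase}), its marginal on all the other systems is $\approx\tau_{\tilde A}\otimes\phi_{RE}^{\otimes n}$.

Take $K=\tilde A$. Then $\tau_{\tilde A}\otimes\phi_{RE}^{\otimes n}$ is also the marginal of $\Phi_{KK'}\otimes\phi^{\otimes n}$ on $KR^nE^n$. By Uhlmann's theorem, Charlie has an isometry $J_AC^n\to K'A^nC^n$ after which the state is $\approx\Phi_{KK'}\otimes\phi^{\otimes n}$. For large $n$, the net cost is
\begin{align*}
\log\frac{N}{|\tilde A|}&\le n\bigl(I(RE;A)-H(A)+5\delta\bigr)+2\\
&=n\bigl(H(A|C)+5\delta\bigr)+2,
\end{align*}
because purity gives $H(RE)=H(AC)$ and $H(REA)=H(C)$.

\emph{Charlie's decoding.} The unitary $\Gamma=\sum_j\proj{\Phi_j}\otimes U_j$ acts only on Charlie's systems $LSC^n$. By (\ref{eq:eta}), $\Gamma^\dagger\ket\eta$ is the product of $\ket\phi^{\otimes n}$ with a state of $J_BLS$. Charlie applies $\Gamma^\dagger$, decodes Alice's message as just described, and applies $\Gamma$. On input $\eta$, the output is therefore $\approx\Phi_{KK'}\otimes\eta$. By (\ref{eq:close}), on the actual input $\theta$ the output is $\approx\Phi_{KK'}\otimes\theta$. Thus (\ref{eq:err}) holds for every $\epsilon>0$ once $n$ is large. Since $\delta$ was arbitrary and the achievable set is closed, the direct part follows.

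\subsection{Converse part}

We first bound Alice's cost. The argument uses no property of $\theta$ other than its purity.

\begin{lemma}\label{lem:conv}
Every $(n,\epsilon)$ code with $0<\epsilon\le\frac14$ satisfies
\[
H(A^n|D)_\theta\le(1-4\epsilon)\log\frac{|T_A|}{\epsilon|K|}+4\epsilon n\log|A|+1 .
\]
\end{lemma}

\begin{IEEEproof}
Put $t=|T_A|/(\epsilon|K|)$ and $a=|A|^n$. We may assume $t\le a$, since otherwise the claim follows from $H(A^n|D)\le\log a$. Neither Alice nor Charlie acts on $F$, so we restrict it to the support of $\theta_F$.

Let $\ket{\beta_{XY}}=\sum_i\sqrt{\lambda_i}\ket{x_i}\ket{y_i}$ be a Schmidt decomposition with $\beta_Y$ invertible. For every $Q\ge0$ on $X$,
\begin{equation}\label{eq:schmidt}
\bra\beta Q\otimes\beta_Y^{-1}\ket\beta=\sum_i\bra{x_i}Q\ket{x_i}\le\tr Q .
\end{equation}
Let $g$ be the outcome of measuring the observable $G=\theta_D\otimes\theta_F^{-1}$ in the state $\theta$. It is positive with probability one, and
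\begin{equation}\label{eq:moments}
\Ex\log g=H(F)-H(D)=H(A^n|D),\quad\ \Ex g\le a .
\end{equation}
The last bound is (\ref{eq:schmidt}) with $\beta=\theta$ and $Q=\id_{A^n}\otimes\theta_D$.

We claim that $p=\Pr\{g>t\}$ is at most $4\epsilon$. Write $\ket u=\ket{\Phi_{T_AT_A'}}\ket\theta$ for the input and $\ket\xi=\ket{\Phi_{KK'}}\ket\theta$ for the target. Let $0\le\Lambda\le\id$ be the operator that represents the following test on the input: run $\cE_A$ and $\cD$, then measure $\proj\xi$. By (\ref{eq:err}),
\begin{equation}\label{eq:pass}
\bra u(\id-\Lambda)\ket u\le\epsilon .
\end{equation}
Let $P$ be the spectral projector of $G$ for the eigenvalues above $t$, so that $P\le G/t$ and $\bra uP\ket u=p$. Run the same test on the unnormalised vector $P\ket u$. Alice's outcome $m$ leaves a positive operator $\sigma_m$ on $KT_A'DF$ of trace $p_m$, where $\sum_mp_m=p$. She does not act on $DF$, so $\sigma_m$ is still supported in the range of $P$. Using $\xi_{KF}=\tau_K\otimes\theta_F$, we get
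\[
\sigma_m\le p_m\,\id_{KT_A'}\otimes P\le\frac{p_m}{t|K|}\,(\id_{T_A'}\otimes\theta_D)\otimes\xi_{KF}^{-1}.
\]
Charlie's channel for the message $m$ preserves this inequality, and it turns $\id_{T_A'}\otimes\theta_D$ into a positive operator of trace $|T_A|$. Applying (\ref{eq:schmidt}) with $\beta=\xi$ and summing over $m$ gives
\begin{equation}\label{eq:fail}
\bra uP\Lambda P\ket u\le\frac{p\,|T_A|}{t|K|}=\epsilon p .
\end{equation}
By (\ref{eq:pass}), (\ref{eq:fail}) and the Cauchy--Schwarz inequality,
\[
p=\bra uP\Lambda\ket u+\bra uP(\id-\Lambda)\ket u\le\sqrt{\epsilon p}+\sqrt{p\epsilon},
\]
which proves the claim.

Finally, (\ref{eq:moments}) and Jensen's inequality on the event $\{g>t\}$ give
\[
H(A^n|D)\le(1-p)\log t+p\log\frac ap ,
\]
where the last term is zero if $p=0$. The lemma follows from $-p\log p\le1$, $t\le a$ and $p\le4\epsilon$.
\end{IEEEproof}

It remains to pass to a single letter, which we do as in \cite{HW15}. Given a code, define a channel $\cE:B\to C$ as follows. Choose $i$ uniformly from $\{1,\dots,n\}$ and use the input as $B_i$. Prepare $\Phi_{T_BT_B'}$ and the other $n-1$ copies of $\rho_{AB}$ locally, and apply $\cE_B$. Output $C=(i,D,A_{<i})$, with different values of $i$ in orthogonal subspaces. By the chain rule, the associated state $\phi$ has
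\begin{equation}\label{eq:single1}
nH(A|C)_\phi=\sum_iH(A_i|DA_{<i})_\theta=H(A^n|D)_\theta .
\end{equation}
The index $i$ is independent of $RA$, so
\begin{align}
nI(RA;C)_\phi&=\sum_iI(R_iA_i;DA_{<i})_\theta\nonumber\\
&\le\sum_iI(R_iA_i;DR_{<i}A_{<i})_\theta\nonumber\\
&=I(R^nA^n;LT_B')_\theta\nonumber\\
&=I(R^nA^n;L|T_B')_\theta\le2\log|L| .\label{eq:single2}
\end{align}
The second line is data processing. The third and fourth use the chain rule and the fact that $R_1A_1,\dots,R_nA_n$ and $T_B'$ are in a product state.

Now let $(R_1,R_2)$ be achievable, $0<\epsilon\le\frac14$ and $\delta>0$. For all large $n$, Lemma~\ref{lem:conv}, (\ref{eq:single1}) and (\ref{eq:single2}) yield a channel $\cE$ with
\begin{align*}
H(A|C)_\phi&\le(1-4\epsilon)(R_1+\delta)+4\epsilon\log|A|+\tfrac1n\log\tfrac2\epsilon,\\
\tfrac12I(RA;C)_\phi&\le R_2+\delta .
\end{align*}
Letting $n\to\infty$ and then $\epsilon,\delta\to0$ places $(R_1,R_2)$ in the closure described in Theorem~\ref{thm:main}. This completes the proof.

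\section{Discussion}

The direct part is short because it economises only on the resources that Theorem~\ref{thm:main} charges for. Alice borrows about $I(RE;A)_\phi$ ebits per copy and returns about $H(A)_\phi$, so one construction covers both signs of $H(A|C)_\phi$. She sends about $2I(RE;A)_\phi$ classical bits per copy, twice as many as in optimal state merging. Bob uses about $H(C)_\phi+\frac12I(RA;C)_\phi$ ebits per copy, compared with $\frac12I(E;C)_\phi$ in \cite{HW15}. A version of the problem that charged for these resources would need more economical protocols.

The error terms in Lemma~\ref{lem:conv} involve no dimension other than that of Alice's source. The converse therefore holds however quickly $|T_A|$, $|K|$ and $|T_B|$ grow with $n$. It also holds if Bob and Charlie share an arbitrary pure state in place of $\Phi_{T_BT_B'}$, because we used only that this state is independent of the source.

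Like the original argument, ours gives no bound on $|C|$ and does not show that boundary points are attained by a single channel. See \cite{WCDHW} for recent obstructions to dimension bounds in the closely related quantum information bottleneck problem.

\end{document}
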